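# THREE OBSTRUCTIONS AND A FEEDBACK RULE FOR THE ITERATIVE REGULARIZATION OF PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three methods of Tan, Gibali and Qin combine a projected gradient step, an extragradient correction and a regularizing steepest descent step. For minimum-norm solutions of monotone Lipschitz variational inequalities, the correction is known to be dispensable. We construct Lipschitz pseudo-monotone operators in the plane which show what happens when it is removed or weakened. Without the correction, every prescribed choice of real parameters fails, on some planar problem, from almost every initial point. If the size and total variation of the regularization parameter are bounded independently of the operator, then no choice of step sizes, adaptive or not, solves all problems. With the correction, step sizes $(n+1)^{-\alpha}$ and steepest descent weights $(n+1)^{-\beta}$, where $\alpha>0$ and $0<\beta\le1$, the three methods converge on their whole problem class exactly when $\beta>2\alpha$. In the positive direction, suppose that the upper-level operator is a strongly monotone Lipschitz gradient. Then a state-dependent logarithmic factor in the regularization parameter restores strong convergence without any correction. This holds in Hilbert spaces, for sequentially weakly continuous pseudo-monotone operators and compatible demi-contractive, demiclosed fixed point constraints.

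*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, pseudo-monotone mapping, iterative regularization, hybrid steepest descent method, counterexample.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. The variational inequality associated with an operator $A$ reads

$$\text{Find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VI}$$

Write $\mathrm{VI}(C,A)$ for its solution set and $\mathrm F(U)$ for the fixed point set of a mapping $U$, and put $S=\mathrm F(U)\cap\mathrm{VI}(C,A)$. A strongly monotone operator $G$ selects one point of $S$ through the bi-level problem

$$\text{Find } p\in S \text{ with } \langle Gp,x-p\rangle\ge0\quad\forall x\in S. \tag{VI-VIFPP}$$

Tan, Gibali and Qin [20] solved this problem for pseudo-monotone Lipschitz $A$ and demi-contractive $U$, under the conditions recalled in Section 3. Their three algorithms have the form

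$$y_n=P_C(x_n-\lambda_nAx_n),\qquad q_n=z_n-\theta_nGz_n,\qquad x_{n+1}=(1-\gamma_n)q_n+\gamma_nUq_n, \tag{1.1}$$

where we have absorbed their constant $\mu$ into $\theta_n$. The point $z_n$ is one of the corrections

$$
\begin{aligned}
&\text{(a)}\quad z_n=P_{T_n}(x_n-\lambda_nAy_n),\qquad T_n=\{x:\langle x_n-\lambda_nAx_n-y_n,x-y_n\rangle\le0\},\\
&\text{(b)}\quad z_n=x_n-d_n,\qquad d_n=x_n-y_n-\lambda_n(Ax_n-Ay_n),\\
&\text{(c)}\quad z_n=x_n-\phi\,\frac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n,\qquad\phi\in(0,2),
\end{aligned}\tag{1.2}
$$

with $z_n=x_n$ in (c) when $d_n=0$. These corrections come from [6], [21] and [12], respectively. The step defining $q_n$ is Yamada's hybrid steepest descent step [22], used as in Maingé [15].

An iteration of (1.1) costs one projection and two evaluations of $A$. The next saving would be to drop the correction. We therefore study the single-step method

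$$x_{n+1}=P_C\big(x_n-\lambda_nAx_n-\gamma_n(x_n-Ux_n)-\theta_nGx_n\big). \tag{SSM}$$

When $\theta_n=\lambda_n\varepsilon_n$, we call $\varepsilon_n$ the regularization parameter. All our counterexamples have $C=\mathcal H$, $U=I$ and $G$ a multiple of $I$. In that setting, (1.1) with $z_n=y_n$ is a case of (SSM) after the step size is renamed.

### 1.1. Relation with previous work

For $U=G=I$, (SSM) is the iterative regularization method of Bakushinskii and Polyak [2]; see also Bruck [4]. For monotone Lipschitz $A$ it converges strongly to the minimum-norm solution, for instance with $\lambda_n=n^{-2/3}$ and $\varepsilon_n=n^{-1/6}$. Thus the regularization makes the correction unnecessary. Rates for regularized single-step methods are given in [7, 14], and [3] contains recent results on hierarchical problems. These works assume monotonicity.

Facchinei and Pang [11] asked whether Tikhonov regularization extends to pseudo-monotone problems. Under standard continuity assumptions, exact solutions of the regularized problems do converge, although the regularized operators need not be pseudo-monotone [13, 19]. This leaves undecided whether some choice of parameters makes the *iterative* method converge. Single-step methods such as [18] use an additional condition of paramonotone type. Popov's method [17] needs only one new evaluation per iteration, but it stores a second vector and is not of the form (SSM).

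The closest counterexample that we know is due to Cominetti, Peypouquet and Sorin [9]. For the regularized flow of a monotone operator with a vanishing, nonintegrable parameter, they prove convergence when the parameter has bounded variation, and they show that an oscillating parameter can destroy convergence. We put the oscillation into the operator, and then have to treat all parameters at once.

Two of our tools are familiar from game dynamics without a Tikhonov term: preservation or expansion of volume [8, 16], and growth of a convex first integral under explicit steps [1]. A Tikhonov term contracts ordinary volume, so those arguments do not apply directly. Our construction supplies a weighted area which neither part of the iteration contracts near the solution.

Section 3 contains the following results.

1. No prescribed parameters make (SSM) converge for all Lipschitz pseudo-monotone problems (Theorem 3.2 and Remark 3.4). For $\theta_n\in[0,1)$, it does not help to start at the zero of $G$ and to know the Lipschitz constant (Theorem 3.3).
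2. If the size and total variation of $\{\varepsilon_n\}$ have a given bound, there is a problem on which every sequence of step sizes fails (Theorem 3.5).
3. With prescribed vanishing step sizes, the methods (1.1) converge if $\theta_n=o(\lambda_n^2)$, and the corresponding condition on partial sums is necessary (Theorem 3.7).
4. If $G$ is a gradient, then (SSM) converges strongly with a suitable state-dependent $\varepsilon_n$. This needs the assumptions of [20] on the problem, except for Lipschitz continuity of $A$ (Theorem 3.8).

Section 4 applies these results to standard parameter choices and to averaging.

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence. The projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,w-P_Cx\rangle\le0\qquad\forall x\in\mathcal H,\ w\in C. \tag{2.1}$$

**Definition 2.1.** We use the following terms.

(1) $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. By contraposition, the implication then also holds with both inequalities strict.

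(2) $G$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(3) $U$ is *$\rho$-demi-contractive*, where $0\le\rho<1$, if

$$\langle x-Ux,x-w\rangle\ge\frac{1-\rho}{2}\|x-Ux\|^2\qquad\forall x\in\mathcal H,\ w\in\mathrm F(U). \tag{2.2}$$

(4) $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in\mathrm F(U)$.

(5) A Lipschitz map $\Phi:\mathbb R^2\to\mathbb R^2$ is *nonsingular* if $\det D\Phi\ne0$ almost everywhere. By the area formula, preimages of null sets under such a map are null.

The fixed points of a demi-contractive mapping are exactly the points $w$ satisfying the inequality in (2.2) for all $x$. Hence they form a closed convex set.

**Lemma 2.2** ([10, 23])**.** *Let $K\subset\mathcal H$ be nonempty, closed and convex, and let $A:K\to\mathcal H$ be pseudo-monotone and sequentially weakly continuous. Then*

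$$\mathrm{VI}(K,A)=\{w\in K:\langle Ax,x-w\rangle\ge0\ \ \forall x\in K\}.$$

*This set is closed and convex, and it is nonempty if $K$ is bounded.*

**Lemma 2.3** ([20, Lemmas 3.3, 3.6 and 3.8])**.** *Let $A$ be pseudo-monotone and $L$-Lipschitz on $\mathcal H$, and let $0<\lambda_nL\le1/2$. There is $c>0$, depending only on $\phi$, such that each correction in (1.2) satisfies*

$$\|z_n-w\|^2\le\|x_n-w\|^2-c\big(\|x_n-y_n\|^2+\|x_n-z_n\|^2\big)\qquad\forall w\in\mathrm{VI}(C,A).$$

The proofs in [20] use their step size rule only to bound $\lambda_n\|Ax_n-Ay_n\|$ by a multiple of $\|x_n-y_n\|$. Here that multiple is $1/2$.

**Lemma 2.4.** *Let $a_n,t_n,b_n\ge0$ satisfy $\sum t_n=\infty$, $\sum b_n<\infty$ and $\limsup(a_{n+1}-a_n)\le0$, and let $R>0$. If $a_{n+1}\le a_n-t_n+b_n$ for all large $n$ with $a_n\ge R$, then $\limsup a_n\le R$.*

*Proof.* We have $a_n<R$ infinitely often, since otherwise $a_n\to-\infty$. For large $n$ with $a_n\ge R$, let $j<n$ be the last index with $a_j<R$. Then $a_n\le R+(a_{j+1}-a_j)+\sum_{i>j}b_i$, and $j\to\infty$ as $n\to\infty$. □

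**Lemma 2.5.** *Let $B_0\subset\mathbb R^2$ be a closed disc with center $p$, and let $w$ be positive and continuous on $B_0$. Let $\Phi_n$ be nonsingular maps which are injective on $B_0$ and of class $C^1$ near $B_0$. Suppose that there are numbers $c_n>0$ with*

$$w(\Phi_nx)\,|\det D\Phi_n(x)|\ge c_n\,w(x)\qquad\text{whenever } x,\Phi_nx\in B_0. \tag{2.3}$$

*Put $\Phi_{j,N}=\Phi_N\circ\dots\circ\Phi_j$ and $E_j=\{x\in B_0:\Phi_{j,N}x\in B_0\ \ \forall N\ge j\}$, and let $x_{n+1}=\Phi_nx_n$.*

(i) *If $c_n\ge1$ for all $n$, then the set of $x_1$ for which $x_n\to p$ is null.*

(ii) *If $\sup_N c_1\cdots c_N=\infty$, then every $E_j$ is null, and for almost every $x_1$ we have $x_n\notin B_0$ infinitely often.*

*Proof.* Put $\nu(E)=\int_Ew\,dx$. The set $E_j$ is compact. For compact $E\subset E_j$, repeated changes of variables give

$$\nu(\Phi_{j,N}E)\ge c_j\cdots c_N\,\nu(E). \tag{2.4}$$

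The left side is at most $\nu(B_0)$, so in case (ii) each $E_j$ is null. An orbit which eventually stays in $B_0$ has $x_j\in E_j$ for some $j$. By nonsingularity, the initial points of such orbits form a null set.

In case (i), let $E_j'$ be the Borel subset of $E_j$ on which $\Phi_{j,N}x\to p$. If $\nu(E_j')>0$, Egorov's theorem gives a compact $E\subset E_j'$ of positive measure on which the convergence is uniform. Then $\nu(\Phi_{j,N}E)\to0$, contrary to (2.4). So every $E_j'$ is null, and we conclude as before. □

**Lemma 2.6.** *Let $A:C\to\mathcal H$ be pseudo-monotone and sequentially weakly continuous, with $\mathrm{VI}(C,A)\ne\emptyset$. Let $K\subset C$ be nonempty, bounded, closed, convex and disjoint from $\mathrm{VI}(C,A)$. Then there is $y\in C$ such that*

$$u_j\in C,\quad u_j\rightharpoonup x\in K\quad\Longrightarrow\quad\liminf_{j\to\infty}\,\langle Au_j,u_j-y\rangle>0.$$

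*Proof.* The distance to $\mathrm{VI}(C,A)$ is weakly lower semicontinuous, so it has a positive minimum $2\tau$ on $K$. The set $K'=\{x\in C:\operatorname{dist}(x,K)\le\tau\}$ is bounded, closed, convex and disjoint from $\mathrm{VI}(C,A)$. By Lemma 2.2, we may choose $y\in\mathrm{VI}(K',A)$.

Every $x\in K$ satisfies $\langle Ay,x-y\rangle>0$. Otherwise equality would hold, and $x$ would minimize $\langle Ay,\cdot\rangle$ on $K'$. Since $K'$ is a neighborhood of $x$ in $C$, the point $x$ would minimize this functional on $C$. So would $y$, which is impossible because $y\notin\mathrm{VI}(C,A)$.

Now let $u_j\rightharpoonup x\in K$, and put $z=(x+y)/2$. The strict form of pseudo-monotonicity gives

$$\langle Ax,x-y\rangle>0,\qquad\langle Az,x-z\rangle=\langle Az,z-y\rangle>0.$$

For large $j$ we therefore have $\langle Az,u_j-z\rangle>0$, and so $\langle Au_j,u_j-z\rangle\ge0$. It follows that

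$$\langle Au_j,u_j-y\rangle\ge\langle Au_j,z-y\rangle\longrightarrow\tfrac12\langle Ax,x-y\rangle>0.\qquad\square$$

## 3. Main results

The problem class of [20] is described by the following conditions.

- **(C1)** $A:\mathcal H\to\mathcal H$ is pseudo-monotone and $L$-Lipschitz, and its restriction to $C$ is sequentially weakly continuous.
- **(C2)** $U:\mathcal H\to\mathcal H$ is $\rho$-demi-contractive, and $I-U$ is demiclosed at zero.
- **(C3)** $S\ne\emptyset$.
- **(C4)** $G:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $k$-Lipschitz.

Under these conditions, (VI-VIFPP) has a unique solution $p$.

We now define the planar operators. Write $x=(s,v)\in\mathbb R^2$, and put $p=(1,0)$, $r=\|x-p\|$ and $J(s,v)=(-v,s)$. When convenient, we identify $\mathbb R^2$ with $\mathbb C$ and $J$ with multiplication by $i$. Let $B$ and $B_0$ be the closed discs about $p$ of radii $1/2$ and $1/5$, respectively. For $m\in\{2,3\}$, set

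$$\ell(x)=1+\frac{s-1}{\max\{1,2r\}}\in\Big[\frac12,\frac32\Big],\qquad A_mx=\ell(x)^m\,J(x-p). \tag{3.1}$$

On $B$ this is the polynomial field $A_mx=s^m(-v,\,s-1)$. Its flow moves along circles about $p$. It moves more slowly on the side facing the origin, which is the side where the regularization pulls nearby points away from $p$.

**Lemma 3.1.** *For every positive function $\varphi$, the operator $Ax=\varphi(x)J(x-p)$ is pseudo-monotone, and $p$ is its only zero. Moreover, $A_2$ and $A_3$ are $7$-Lipschitz.*

*Proof.* Both $\langle Ax,y-x\rangle$ and $\langle Ay,y-x\rangle$ are positive multiples of $\langle J(x-p),y-p\rangle$. This proves pseudo-monotonicity, and the assertion about zeros is clear. Off the circle $\partial B$ we have $r\|\nabla\ell\|\le1/2$, so

$$\|DA_m\|\le(3/2)^m+\tfrac m2(3/2)^{m-1}<7.$$

Since $A_m$ is continuous, the Lipschitz bound follows. □

Thus, for every $\omega>0$, the data

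$$\mathcal H=C=\mathbb R^2,\qquad U=G=I,\qquad A=\omega A_m \tag{3.2}$$

satisfy (C1)–(C4) with $S=\{p\}$. For these $C$, $U$ and $G$, method (SSM) becomes

$$x_{n+1}=(1-\theta_n)x_n-\lambda_nAx_n. \tag{3.3}$$

### 3.1. First obstruction: prescribed parameters

The parameters in the next theorem may be chosen with full knowledge of $A$. They may not depend on $x_1$.

**Theorem 3.2.** *Let $\{\lambda_n\}$ and $\{\theta_n\}$ be real sequences, let $\omega>0$, and let $\{x_n\}$ be generated by (3.3).*

(i) *If $A=\omega A_2$ and $\theta_n\ne1$ for all $n$, then for almost every $x_1\in\mathbb R^2$ the sequence $\{x_n\}$ does not converge to $p$.*

(ii) *If $A=\omega A_3$, $\theta_n\in[0,1)$ and $\sum\theta_n=\infty$, then $\limsup\|x_n-p\|\ge1/5$ for almost every $x_1\in\mathbb R^2$.*

*Proof.* Absorb $\omega$ into $\lambda_n$, and consider one step $\Phi=aI-\lambda A_m$, where $a=1-\theta\ne0$. We verify the hypotheses of Lemma 2.5 with $w(x)=s^{-m}$.

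**Claim 1.** *$\Phi$ is nonsingular.*

The function $\det D\Phi$ is real analytic on each of the two components of $\mathbb R^2\setminus\partial B$. At $p$ it equals $a^2+\lambda^2>0$. At $(2,0)$ we have $\nabla\ell=0$, so it equals $a^2+\lambda^2(3/2)^{2m}>0$. Its zero set is therefore null.

**Claim 2.** *$\Phi$ is injective on $B_0$.*

This is clear if $\lambda=0$, so let $\lambda\neq0$. Suppose that $\Phi x=\Phi x'$, where $x,x'\in B_0$ have first coordinates $s\ge s'$. In complex notation,

$$(a-i\lambda s^m)(x-x')=i\lambda\big(s^m-(s')^m\big)(x'-p).$$

Taking moduli gives $s^m\|x-x'\|\le\frac m5s^{m-1}\|x-x'\|$. Since $s\ge4/5>m/5$, we obtain $x=x'$.

**Claim 3.** *Inequality (2.3) holds with constant $1$ in case (i), and with constant $\min\{1/a,4/3\}$ in case (ii).*

On $B$ we have $\Phi x=\big(as+\lambda s^mv,\ av-\lambda s^m(s-1)\big)$. Put $u=\lambda s^{m-1}v$ and $Q=a+u$. The first coordinate of $\Phi x$ is $Qs$, and differentiation gives

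$$\det D\Phi=a^2+mau+\lambda^2s^{2m-2}\big((m+1)s^2-ms\big).$$

On $B_0$ we have $(m+1)s^2-ms\ge4/25\ge4v^2$. Hence

$$\det D\Phi\ge a^2+mau+4u^2. \tag{3.4}$$

If $x,\Phi x\in B_0$, then $2/3\le Q\le3/2$ and $w(\Phi x)/w(x)=Q^{-m}$. For $m=2$, (3.4) gives $\det D\Phi\ge Q^2$, as required.

For $m=3$ and $a>0$, put $t=a/Q>0$. Substituting $u=Q-a$ in (3.4) gives

$$\frac{\det D\Phi}{Q^3}\ge\frac{4-5t+2t^2}{Q}=\frac{1+(t-1)^2(2t-1)}{a}.$$

If $t\le1/2$, the middle expression is at least $2/Q\ge4/3$. If $t\ge1/2$, the last expression is at least $1/a$. This proves Claim 3.

Part (i) now follows from Lemma 2.5(i). In case (ii) we have $\log c_n\ge\theta_n\log(4/3)$, so Lemma 2.5(ii) applies. □

The exceptional null set could contain the origin, which is the customary initial point when $G=I$. We can treat this initial point by adapting the operator to the parameters.

**Theorem 3.3.** *Let $\lambda_n\in\mathbb R$, $\theta_n\in[0,1)$ and $L>0$. There is an $L$-Lipschitz pseudo-monotone operator $A$ on $\mathbb R^2$, with unique zero $p$, such that the sequence (3.3) with $x_1=0$ satisfies $\limsup\|x_n-p\|\ge1/5$.*

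*Proof.* **Case 1:** $\sum\theta_n<\infty$. Take $Ax=\omega J(x-p)$, and write $r_n=\|x_n-p\|$. From

$$x_{n+1}-p=(1-\theta_n-i\omega\lambda_n)(x_n-p)-\theta_np$$

we get $1+r_{n+1}\ge(1-\theta_n)(1+r_n)$. Choose $N$ with $\prod_{n\ge N}(1-\theta_n)\ge4/5$. Since $r_N\to1$ as $\omega\to0$, we can choose $\omega\in(0,L]$ with $r_N\ge1/2$. Then $r_n\ge1/5$ for all $n\ge N$.

**Case 2:** $\sum\theta_n=\infty$. Consider the bounded continuous functions $\varphi$ which equal a multiple of $s^3$ on $B$ and for which $A_\varphi x=\varphi(x)J(x-p)$ is Lipschitz. They form a Banach space under the norm $\sup|\varphi|+\operatorname{Lip}(A_\varphi)$. Let $\mathcal O$ be the open subset defined by $\inf\varphi>0$ and $\operatorname{Lip}(A_\varphi)<L$. It contains the small positive multiples of $\ell^3$. Each iterate generated by $A_\varphi$ depends continuously on $\varphi$.

Let $\Sigma$ be the line $s=0$, which misses $B$. If at most one $\lambda_n$ is nonzero, the orbit stays on $\Sigma$, and any $\varphi\in\mathcal O$ will do. Otherwise, let $j$ be the second index with $\lambda_j\ne0$. For a constant $c\ne0$ depending only on the parameters,

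$$x_j=(0,v),\qquad v=c\,\varphi(0),\qquad x_{j+1}=\big(Tv,\ (1-\theta_j)v+T\big),\qquad T=\lambda_j\varphi(x_j). \tag{3.5}$$

Put $\mathcal O_j=\mathcal O$. For $N>j$, let $\mathcal O_N$ consist of those $\varphi\in\mathcal O$ for which $x_{j+1},\dots,x_N\notin\Sigma$ and $x_n\notin B_0$ for some $n\ge N$. These sets are open. We prove by induction that they are dense in $\mathcal O$, by approximating any $\varphi\in\mathcal O_{N-1}$ with elements of $\mathcal O_N$.

Wherever $DA_\varphi(x)$ exists, $\det\big((1-\theta_n)I-\tau\lambda_nDA_\varphi(x)\big)$ is a nonzero polynomial in $\tau$. By Fubini's theorem, after multiplying $\varphi$ by a number arbitrarily close to $1$, we may assume that all the maps $\Phi_n=(1-\theta_n)I-\lambda_nA_\varphi$ are nonsingular.

Choose smooth functions $\psi_1$ and $\psi_2$ equal to $1$ near $0$ and near $x_j$, respectively. Let their supports be compact, disjoint, and disjoint from $B\cup\{x_{j+1},\dots,x_{N-1}\}$. For small $\alpha\in\mathbb R^2$, put $\varphi_\alpha=\varphi+\alpha_1\psi_1+\alpha_2\psi_2$. Its orbit satisfies

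$$x_N(\alpha)=\Phi_{N-1}\circ\dots\circ\Phi_{j+1}\big(x_{j+1}(\alpha)\big),$$

where the maps $\Phi_n$ are the unperturbed ones and the composition is empty if $N=j+1$. The point $x_{j+1}(\alpha)$ is given by (3.5) with

$$v=c\big(\varphi(0)+\alpha_1\big),\qquad T=\lambda_j\big(\varphi((0,v))+\alpha_2\big).$$

The map $\alpha\mapsto(v,T)$ is bi-Lipschitz near $0$. The map $(v,T)\mapsto x_{j+1}$ has Jacobian $T-(1-\theta_j)v$, which is nonzero almost everywhere. Consequently, preimages of null sets under $\alpha\mapsto x_N(\alpha)$ are null.

The set $E_N$ of Lemma 2.5 depends only on the restriction of the operator to $B_0$. That restriction is a positive multiple of $A_3$ and does not depend on $\alpha$. By the proof of Theorem 3.2(ii), $E_N$ is null. Thus $x_N(\alpha)\notin\Sigma\cup E_N$ for almost all small $\alpha$, and for these $\alpha$ we have $\varphi_\alpha\in\mathcal O_N$.

Baire's theorem now gives $\varphi\in\bigcap_N\mathcal O_N$. Its orbit lies outside $B_0$ infinitely often, and $A_\varphi$ is pseudo-monotone by Lemma 3.1. □

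**Remark 3.4.** (1) If some $\theta_n$ equals $1$, take $G=\eta I$ with $\eta>0$ and $\eta\theta_n\ne1$ for all $n$, and apply Theorem 3.2(i). Hence no pair of real sequences makes (SSM) valid on the class (C1)–(C4).

(2) A countable union of null sets is null. So Theorem 3.2 also covers rules which use the iterates to choose among countably many parameter sequences satisfying its hypotheses. An example is a rule which halves a scale factor finitely many times. By Fubini's theorem, the conclusions also hold almost surely for random parameters chosen independently of $x_1$.

### 3.2. Second obstruction: arbitrary step sizes

We now allow the step sizes to depend on the iterates in any way.

**Theorem 3.5.** *Let $V>0$, and let $A=\omega A_2$ with $\omega\ge48V$. Suppose that*

$$x_{n+1}=x_n-\lambda_n(Ax_n+\varepsilon_nx_n),\qquad|\varepsilon_1|+\sum_{n\ge1}|\varepsilon_{n+1}-\varepsilon_n|\le V,$$

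*where $\lambda_n$ and $\varepsilon_n$ are real. If $\|x_1-p\|\ge1/2$, then $\|x_n-p\|>1/3$ for all $n$.*

*Proof.* After rescaling $\lambda_n$ and $\varepsilon_n$, we may assume that $\omega=1$ and $V=1/48$. In particular, $|\varepsilon_n|\le1/48$. Write $r_n=\|x_n-p\|$ and $F_n=A_2x_n+\varepsilon_nx_n$.

**Claim 1.** *If $r_n\ge1/2$, then $r_{n+1}^2\ge2/9$.*

We have $\|x_n\|\le3r_n$, so $\|\varepsilon_nx_n\|\le r_n/16$. The vector $A_2x_n$ is orthogonal to $x_n-p$ and has norm at least $r_n/4$. Thus $\|F_n\|\ge3r_n/16$ and $|\langle F_n,x_n-p\rangle|\le r_n^2/16$. Minimizing over all real step sizes gives

$$r_{n+1}^2\ge r_n^2-\frac{\langle F_n,x_n-p\rangle^2}{\|F_n\|^2}\ge\frac89r_n^2\ge\frac29.$$

**Claim 2.** *Let $h(x)=v/s$. If $x_n,x_{n+1}\in B$, then*

$$r_{n+1}^2-r_n^2\ge2\varepsilon_n\big(h(x_{n+1})-h(x_n)\big). \tag{3.6}$$

On $B$ we have $|h|\le1$ and $\|\nabla^2h\|\le2|v|/s^3+1/s^2\le12$. Hence $W=\frac12r^2-\varepsilon_nh$ is convex on $B$. Moreover, for $x\in B$,

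$$A_2x+\varepsilon_nx=\big(-s^2v+\varepsilon_ns,\ s^2(s-1)+\varepsilon_nv\big)=s^2J\nabla W(x).$$

So $x_{n+1}-x_n$ is orthogonal to $\nabla W(x_n)$. Convexity gives $W(x_{n+1})\ge W(x_n)$, which is (3.6).

To finish, suppose that $r_N<1/2$, and let $j<N$ be the last index with $r_j\ge1/2$. Then $x_{j+1},\dots,x_N\in B$. If $N=j+1$, Claim 1 suffices. Otherwise, summation by parts gives

$$\Big|\sum_{n=j+1}^{N-1}\varepsilon_n\big(h(x_{n+1})-h(x_n)\big)\Big|\le|\varepsilon_{N-1}|+|\varepsilon_{j+1}|+\sum_{n=j+1}^{N-2}|\varepsilon_{n+1}-\varepsilon_n|\le2V.$$

The two claims yield $r_N^2\ge2/9-4V=5/36>1/9$. □

**Remark 3.6.** The operator in Theorem 3.5 is chosen after $V$. The theorem therefore concerns rules whose variation bound does not depend on the scale of $A$. This includes every nonnegative nonincreasing regularization sequence with a given first term, even if its later terms are chosen adaptively. For such rules, no line search or self-adaptive step size can replace the correction.

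### 3.3. Third obstruction: vanishing step sizes

The step sizes of [20] are bounded away from zero. If they tend to zero, the correction, which has order $\lambda_n^2$, becomes weak. The next theorem shows how weak it may become.

**Theorem 3.7.** *Consider (1.1) with any of the corrections (1.2). Let the parameters be prescribed, with*

$$0<\lambda_n\to0,\qquad\theta_n\in(0,1),\qquad\theta_n\to0,\qquad\sum\theta_n=\infty,\qquad0<\underline\gamma\le\gamma_n\le\frac{1-\rho}2.$$

(i) *If $\theta_n/\lambda_n^2\to0$, then $x_n\to p$ for every problem satisfying (C1)–(C4) and every $x_1$.*

(ii) *Suppose that*

$$\limsup_{N\to\infty}\frac{\sum_{n\le N}\theta_n}{\sum_{n\le N}\lambda_n^2}>0.$$

*Then for problem (3.2) with $m=3$ and any sufficiently small $\omega>0$, we have $\limsup\|x_n-p\|\ge1/5$ for almost every $x_1$.*

*Proof.* (i) We adapt the argument of [15, 20]. By (2.2),

$$\|x_{n+1}-p\|^2\le\|q_n-p\|^2-\underline\gamma^2\|q_n-Uq_n\|^2.$$

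For large $n$, Lemma 2.3 applies and $I-\theta_nG$ is $(1-\eta\theta_n/2)$-Lipschitz. Hence

$$\|x_{n+1}-p\|\le(1-\eta\theta_n/2)\|x_n-p\|+\theta_n\|Gp\|,$$

and all the sequences are bounded. Put

$$a_n=\|x_n-p\|^2,\qquad e_n^2=\|x_n-y_n\|^2+\|x_n-z_n\|^2+\|q_n-Uq_n\|^2.$$

There are $c,M>0$ such that, for large $n$,

$$a_{n+1}\le a_n-ce_n^2-2\theta_n\langle Gz_n,z_n-p\rangle+M\theta_n^2. \tag{3.7}$$

In particular, $\limsup(a_{n+1}-a_n)\le0$. Fix $R>0$. By Lemma 2.4, it suffices to prove that $a_{n+1}\le a_n-\eta R\theta_n$ for all large $n$ with $a_n\ge R$.

If this fails, then (3.7) gives a subsequence along which $a_n\ge R$ and

$$ce_n^2/\theta_n+2\langle Gz_n,z_n-p\rangle\le\eta R+M\theta_n. \tag{3.8}$$

Along it, $e_n^2=O(\theta_n)=o(\lambda_n^2)$. Passing to a further subsequence, we may assume that $x_n,y_n,z_n,q_n\rightharpoonup\bar x\in C$. Demiclosedness gives $\bar x\in\mathrm F(U)$. For every $y\in C$, (2.1) implies

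$$\langle Ay_n,y_n-y\rangle\le(\lambda_n^{-1}+L)\,\|x_n-y_n\|\,\|y_n-y\|\longrightarrow0.$$

Lemma 2.6 with $K=\{\bar x\}$ therefore forces $\bar x\in\mathrm{VI}(C,A)$. So $\bar x\in S$, and strong monotonicity gives

$$\liminf\,\langle Gz_n,z_n-p\rangle\ge\eta R+\langle Gp,\bar x-p\rangle\ge\eta R.$$

This contradicts (3.8).

(ii) Put $t_n=\omega\lambda_n$. Then $z_n=Z_{t_n}x_n$ with $Z_t=I-tY_t$, where

$$Y_tx=A_3(x-tA_3x)\quad\text{for (a) and (b)},\qquad Y_tx=\frac{\phi\,A_3x}{1+it\,\ell(x)^3}\quad\text{for (c)}.$$

To check the second formula, let $\tau=t_n\ell(x_n)^3$. Then $x_n-y_n=i\tau(x_n-p)$, and $d_n$ is a positive multiple of $i(1-i\tau)(x_n-p)$. The orthogonal projection of $x_n-y_n$ onto $\mathbb Rd_n$ is therefore $i\tau(x_n-p)/(1+i\tau)$.

The maps $Y_t$, $0\le t\le1$, have a common Lipschitz constant; for (c) this follows from $r\|\nabla\ell\|\le1/2$. Thus there is $t_0>0$ such that $Z_t$ is injective and nonsingular for $0\le t\le t_0$. Let $s_t(x)$ be the first coordinate of $Z_tx$. After decreasing $t_0$, the function

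$$\Psi(t,x)=\log\big(s^3\,s_t(x)^{-3}\det DZ_t(x)\big)$$

is well defined and smooth near $[0,t_0]\times B_0$. Clearly $\Psi(0,x)=0$. Since $Y_0$ is a constant multiple of $A_3$, the derivative $\partial_t\Psi(0,x)$ is a multiple of

$$\operatorname{div}A_3(x)-\frac3s\,(A_3x)_1=-3s^2v+3s^2v=0.$$

Hence $\Psi(t,x)\ge-Mt^2$ for some $M>0$.

Let $\omega\sup_n\lambda_n\le t_0$. The iteration map $\Phi_n=(1-\theta_n)Z_{t_n}$ satisfies (2.3) with $w=s^{-3}$ and

$$c_n=(1-\theta_n)^{-1}e^{-Mt_n^2}\ge\exp\big(\theta_n-M\omega^2\lambda_n^2\big).$$

If $\omega$ is small enough, then $M\omega^2\sum_{n\le N}\lambda_n^2\le\frac12\sum_{n\le N}\theta_n$ for infinitely many $N$. So $\sup_Nc_1\cdots c_N=\infty$, and Lemma 2.5(ii) applies. □

### 3.4. A single-step algorithm with feedback

By Theorems 3.2 and 3.5, a version of (SSM) that is valid on the whole class must react to the iterates, and its regularization parameter cannot obey a fixed variation bound. We construct such a method when $G=\nabla g$. The idea is to give much more weight to the regularization at points where $g$ is large, since there it moves the iterate towards $p$. For the minimum-norm problem, $g(x)=\frac12\|x\|^2$.

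---

**Algorithm F**

**Initialization:** Choose $x_1\in C$.

**Iterative Steps:** Given $x_n$, compute

$$
\begin{cases}
\varepsilon_n=n^{-1/6}\big(\log(n+2)\big)^{g(x_n)},\\[2pt]
F_n=Ax_n+(x_n-Ux_n)+\varepsilon_nGx_n,\\[2pt]
\lambda_n=n^{-2/3}/\max\{1,\|F_n\|\},\\[2pt]
x_{n+1}=P_C(x_n-\lambda_nF_n).
\end{cases}
$$

---

This is (SSM) with $\gamma_n=\lambda_n$ and $\theta_n=\lambda_n\varepsilon_n$. The normalization of $\lambda_n$ is the usual one for subgradient methods, as in [18]. An iteration uses one projection and one value of each of $A$, $U$, $G$ and $g$. None of the constants $L,\rho,\eta,k$ is needed.

**Theorem 3.8.** *Let $A:C\to\mathcal H$ be pseudo-monotone and sequentially weakly continuous. Assume (C2)–(C4), with $G=\nabla g$. Then the sequence generated by Algorithm F converges in norm to the solution $p$ of (VI-VIFPP).*

*Proof.* The set $S$ is closed and convex, and $p$ minimizes $g$ on $S$. Nonexpansiveness of $P_C$ gives $\|x_{n+1}-x_n\|\le n^{-2/3}$ and

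$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-2\lambda_n\langle F_n,x_n-w\rangle+n^{-4/3}\qquad\forall w\in C. \tag{3.9}$$

**Claim 1.** *The sequences $\{x_n\}$ and $\{F_n\}$ are bounded.*

If $\|x_n-p\|\ge\|Gp\|/\eta$, then $\langle F_n,x_n-p\rangle\ge0$ by Lemma 2.2, (2.2) and strong monotonicity. Otherwise $\|x_{n+1}-p\|\le1+\|Gp\|/\eta$. Induction with (3.9) gives

$$\|x_n-p\|^2\le\max\{\|x_1-p\|,\,1+\|Gp\|/\eta\}^2+\sum_{j<n}j^{-4/3}.$$

Let $X$ be the intersection of $C$ with a closed ball containing all the iterates. The operator $A$ is bounded on $X$, because $X$ is weakly sequentially compact and $A$ is sequentially weakly continuous. The mapping $I-U$ is bounded on $X$ by (2.2), and so are $G$ and $g$ by (C4). Hence $\varepsilon_n\to0$ and $\{F_n\}$ is bounded.

Fix $\delta>0$ for the rest of the proof.

**Claim 2.** *There are $y\in C$ and $c>0$ such that every $x\in X$ with $g(x)\le g(p)-\delta$ satisfies*

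$$\|x-Ux\|\ge c\qquad\text{or}\qquad\langle Ax,x-y\rangle\ge c.$$

The set $K=\{x\in X\cap\mathrm F(U):g(x)\le g(p)-\delta\}$ is bounded, closed, convex and disjoint from $\mathrm{VI}(C,A)$. If $K\ne\emptyset$, take $y$ from Lemma 2.6; otherwise take $y=p$. If no $c$ works, there are points $u_j\in X$ with

$$g(u_j)\le g(p)-\delta,\qquad\|u_j-Uu_j\|<1/j,\qquad\langle Au_j,u_j-y\rangle<1/j.$$

A subsequence converges weakly. Its limit lies in $K$, by demiclosedness and weak lower semicontinuity of $g$. This is impossible if $K=\emptyset$, and it contradicts Lemma 2.6 otherwise.

Now put

$$\Lambda_n=\log(n+2),\qquad\kappa_n=n^{-1/6}\Lambda_n^{\,g(p)-2\delta},\qquad p_n=p+\kappa_n(y-p).$$

The sequence $\{\kappa_n\}$ eventually decreases to zero, so $p_n\in C$ for large $n$. Below, $M$ denotes a sufficiently large constant independent of $n$.

**Claim 3.** *For all large $n$ with $\|x_n-p\|^2\ge10\delta/\eta$, we have $\langle F_n,x_n-p_n\rangle\ge c\kappa_n/2$.*

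Write $\langle F_n,x_n-p_n\rangle=I_n+\varepsilon_nH_n$, where

$$I_n=\langle Ax_n+x_n-Ux_n,\,x_n-p_n\rangle,\qquad H_n=\langle Gx_n,x_n-p_n\rangle.$$

Using $\langle Ax_n,x_n-p\rangle\ge0$, (2.2) and Young's inequality, we obtain

$$I_n\ge\kappa_n\langle Ax_n,x_n-y\rangle+\frac{1-\rho}{4}\|x_n-Ux_n\|^2-\frac{\kappa_n^2\|y-p\|^2}{1-\rho}.$$

Thus $I_n\ge-M\kappa_n$ for all large $n$. If in addition $g(x_n)\le g(p)-\delta$, then Claim 2 gives $I_n\ge3c\kappa_n/4$.

Strong convexity of $g$ gives

$$\langle Gx_n,x_n-p\rangle\ge g(x_n)-g(p)+\frac\eta2\|x_n-p\|^2\ge g(x_n)-g(p)+5\delta.$$

Since $p_n\to p$, it follows that $H_n\ge\delta$ if $n$ is large and $g(x_n)\ge g(p)-3\delta$. In every case $H_n\ge-M$.

Finally, $\varepsilon_n/\kappa_n=\Lambda_n^{\,g(x_n)-g(p)+2\delta}$. Combining these estimates yields

$$
\frac{\langle F_n,x_n-p_n\rangle}{\kappa_n}\ge
\begin{cases}
\frac34c-M\Lambda_n^{-\delta}, & g(x_n)<g(p)-3\delta,\\[2pt]
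\frac34c, & g(p)-3\delta\le g(x_n)\le g(p)-\delta,\\[2pt]
\delta\Lambda_n^{\delta}-M, & g(x_n)>g(p)-\delta.
\end{cases}
$$

Since $\Lambda_n\to\infty$, Claim 3 follows.

**Claim 4.** $\limsup\|x_n-p\|^2\le11\delta/\eta$.

Put $a_n=\|x_n-p_n\|^2$. Then $a_n-\|x_n-p\|^2\to0$ and $a_{n+1}-a_n\to0$. For large $n$ with $a_n\ge11\delta/\eta$, Claim 3 and (3.9) with $w=p_n$ give

$$a_{n+1}\le a_n-c\lambda_n\kappa_n+n^{-4/3}+M|\kappa_{n+1}-\kappa_n|.$$

The last two terms are summable. By Claim 1, $\lambda_n\kappa_n$ is at least a positive multiple of $n^{-5/6}\Lambda_n^{\,g(p)-2\delta}$, so $\sum\lambda_n\kappa_n=\infty$. Lemma 2.4 proves the claim.

Since $\delta>0$ was arbitrary, $x_n\to p$. □

## 4. Theoretical examples

**Example 4.1** (A classical schedule)**.** Take $C=\mathbb R^2$, $U=G=I$ and $x_1=0$, with $\lambda_n=n^{-2/3}$ and $\varepsilon_n=n^{-1/6}$. For the monotone operator $x\mapsto96J(x-p)$, (SSM) converges to $p$ by [2]. The operator $96A_2$ differs from it only by a scalar factor between $1/4$ and $9/4$. Yet Theorem 3.5 with $V=2$ shows that its iterates satisfy $\|x_n-p\|>1/3$ for all $n$. This remains true if the step sizes are normalized as in Algorithm F. If we also multiply $\varepsilon_n$ by $(\log(n+2))^{\|x_n\|^2/2}$, the iterates converge to $p$ by Theorem 3.8.

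**Example 4.2** (Power schedules)**.** In (1.1), let $\lambda_n=(n+1)^{-\alpha}$ and $\theta_n=(n+1)^{-\beta}$, where $\alpha>0$ and $0<\beta\le1$, and take $\gamma_n$ as in Theorem 3.7. Part (i) of that theorem applies if $\beta>2\alpha$, and part (ii) applies if $\beta\le2\alpha$. So each of the three methods converges on the whole class (C1)–(C4) exactly when $\beta>2\alpha$. For $\theta_n=1/(n+1)$, the condition is $\alpha<1/2$.

**Example 4.3** (Averaging)**.** Another classical remedy for monotone problems is to use the averages $\bar x_N=\sum_{n\le N}\lambda_nx_n/\sum_{n\le N}\lambda_n$, as in Bruck [5]. In the setting of Theorem 3.5, suppose also that $0<\lambda_n\to0$, $\sum\lambda_n=\infty$, $\varepsilon_n\to0$ and that $\{x_n\}$ is bounded. Then $p$ is not a cluster point of $\{\bar x_N\}$.

Indeed, otherwise a subsequence of the weighted empirical measures would converge to a compactly supported probability measure $\pi$ on $\{r\ge1/3\}$ with barycenter $p$. For every polynomial $f$,

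$$f(x_{n+1})-f(x_n)=-\lambda_n\langle\nabla f(x_n),Ax_n\rangle+o(\lambda_n).$$

Summing gives $\int\langle\nabla f,A_2\rangle\,d\pi=0$. The choice $f=v$, together with $\int(s-1)\,d\pi=0$, yields $\int(\ell^2-1)(s-1)\,d\pi=0$. The integrand is positive unless $s=1$, so $\pi$ is carried by the line $s=1$. The choice $f=(s-1)v$ then gives $\int v^2\,d\pi=0$. Thus $\pi$ is the point mass at $p$, a contradiction.

## 5. Conclusions

We have examined whether the extragradient correction in the methods of [20] can be removed or weakened.

(1) It cannot be removed if the parameters are prescribed. Failure occurs in the plane, without constraints and with a unique solution.

(2) Adapting the step size does not help if the regularization parameter obeys a variation bound that is independent of the operator.

(3) The correction tolerates prescribed vanishing step sizes when $\theta_n=o(\lambda_n^2)$, and this condition is sharp for power schedules.

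(4) When $G$ is a gradient, the correction can be replaced by feedback in the regularization parameter, and Lipschitz continuity of $A$ is then unnecessary.

Theorem 3.8 gives no rate, and we do not claim that Algorithm F is faster than the corrected methods. We do not know whether a comparable feedback rule exists when $G$ is not a gradient.
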